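# Exact discovery is polynomial for random causal Bayesian networks of every constant density

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the highest-scoring Bayesian network is NP-hard, and the known polynomial cases rest on strong structural restrictions, such as small treewidth or small connected components. Erdős–Rényi networks lose both properties once their expected neighbourhood size exceeds one, and Rios, Moffa and Kuipers expected exact discovery to become exponential at that point. We show that the problem remains polynomial at every constant density. We give a deterministic algorithm that always returns a global maximiser of the penalised Gaussian likelihood among DAGs on $p$ nodes with up to logarithmically many parents per node. On data from a linear Gaussian Erdős–Rényi network, it finishes in polynomial time with probability tending to one. Polylogarithmically many samples suffice, with a polylogarithmic penalty, and no strong faithfulness or minimum edge strength is needed, so the optimum need not be the generating network. With polynomially many samples the result also covers the ordinary BIC. The key is a certificate, computed from the data, that any two competitive networks differ by independent changes of logarithmic size.

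## 1 Introduction

Score-based causal discovery selects the directed acyclic graph (DAG) that best balances fit against complexity. *Exact* discovery asks for a network that is provably optimal, and is NP-hard (Chickering, 1996; Chickering et al., 2004). Polynomial algorithms exist for restricted searches, for example over trees (Chow and Liu, 1968) or within a super-structure of bounded treewidth (Ordyniak and Szeider, 2013; see also Ganian and Korchemna, 2021).

Rios, Moffa and Kuipers (2025) asked when the search is polynomial without such restrictions. They developed pruning and divide-and-conquer rules for optima whose connected components have logarithmic size. Erdős–Rényi networks have such components below density one, and the authors expected a sharp transition to exponential complexity at that value. Above it, the generating network has a giant component and linear treewidth (Lee, Lee and Oum, 2012), so neither approach applies.

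Statistical results reach denser networks but give a different guarantee. Selective greedy equivalence search finds the generating equivalence class with polynomially many score evaluations in the large-sample limit (Chickering and Meek, 2015). High-dimensional guarantees for greedy search and MCMC assume strong faithfulness or a strong minimum-signal condition (Nandy et al., 2018; Zhou and Chang, 2023), and such assumptions are restrictive (Uhler et al., 2013). Coordinate descent approaches the optimal score as the sample size grows (Xu et al., 2024). None of these methods proves that its output is optimal for the data at hand.

Here we show that exact discovery is polynomial at every constant density. To our knowledge, this is the first polynomial bound for an exact method beyond the giant-component threshold. The giant component is harmless because acyclicity concerns *directed* paths, and sets of ancestors and descendants stay logarithmic at every density. Two networks can therefore conflict over a large set only if they make many local mistakes there. We certify from the data that so many mistakes cannot pay for themselves.

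Section 2 gives two operations on DAGs. Section 3 presents the certificate, the pruning rules and the search, all of which are deterministic. Section 4 shows that random networks pass the certificate, and Section 5 discusses the result. The remaining probabilistic proofs are in the Supplementary Material.

### 1.1 Preliminaries

Let $V=\{1,\dots,p\}$ and $\ell=\lceil\log p\rceil$. A node together with its parents is a *family*. A family is *admissible* if it has at most $\ell$ nodes, and a DAG is admissible if all its families are.

From $n$ observations of centred variables $X_1,\dots,X_p$ we form the sample covariance $\hat\Sigma$. For a covariance matrix $M$, let $M_{i|S}$ be the residual variance of $X_i$ given $X_S$, and let $\rho_M(x,z|S)$ be the partial correlation, where always $x,z\notin S$. We use the penalised likelihood (van de Geer and Bühlmann, 2013)

$$\sigma(\mathcal G)=\sum_i\sigma(i,\mathbf{Pa}_i),\qquad \sigma(i,S)=-\frac n2\log\hat\Sigma_{i|S}-\lambda|S|.$$

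The BIC has $\lambda=\frac12\log n$. As usual, local scores are finite and stored with $b$ bits. We allow any rounding error up to $1$, and we optimise the stored scores exactly. Linear algebra is counted in arithmetic operations.

Put $\varepsilon=2\lambda/n$. We minimise the equivalent *cost*

$$c(i,S)=-\frac2n\sigma(i,S)=\log\hat\Sigma_{i|S}+\varepsilon|S|\pm\varepsilon/\lambda,$$

and write $c(\mathcal G;W)$ for the sum of the costs of the nodes in $W$.

In the *random network* $\mathcal G^*$ of density $d$, each pair of nodes is joined independently with probability $q=d/(p-1)$. Edges are directed along an order unknown to the algorithm. The observations are independent draws from

$$X_i=\sum_{j\to i}\beta_{ji}X_j+\xi_i,$$

with independent standard normal $\xi_i$, and $\Sigma$ denotes their covariance. The weights $\beta_{ji}$ are independent, with a fixed atomless law $\nu$ on $[-1,1]$. This includes the uniform law on $[0.25,1]$ used by Rios et al., as well as laws with arbitrarily weak edges. "With high probability" means with probability tending to one as $p\to\infty$.

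**Theorem 1.** *For every $d>0$ there are a constant $C$ and a deterministic algorithm with the following properties. On every input, the algorithm returns an admissible DAG of maximum score. Suppose the data come from the random network, $\lambda\le n/(\log p)^C$, and either*

*(i) $\lambda\ge(\log p)^C$, or*

*(ii) $\lambda\ge C\log p$, $n\ge p^9$, and $\nu$ has a bounded density.*

*Then with high probability the algorithm finishes in time polynomial in $p$, $n$ and $b$.*

Case (i) allows $n=(\log p)^{2C}$. Taking $C\ge5$, case (ii) contains the BIC for all $n\ge p^{2C}$.

We count each node among its own ancestors and descendants. The *trek graph* $T$ of a DAG joins two nodes if they have a common ancestor, or equivalently if a path without colliders connects them. We write $T^k[Z]$ for the set of nodes within distance $k$ of $Z$ in $T$. In particular, $T[Z]$ is the set of descendants of ancestors of $Z$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

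## 2 Exact causal discovery on blocks

The *blocks* of several DAGs on $V$ are the strongly connected components of their union. Parent sets can be exchanged independently on each block, much as in partition crossover (Tinós et al., 2015) and the decomposition of Fan et al. (2014).

**Lemma 2.** *For each block choose one of the DAGs, and give the nodes of that block their parents from it. The result is a DAG.*

*Proof.* A directed cycle would lie within one block, where all edges come from a single DAG. ∎

We can also optimise a set of nodes while holding the rest fixed.

**Lemma 3.** *Let $\mathcal G$ be a DAG and $Y\subseteq V$. Allow each node of $Y$ to keep its parents or to take one of a given collection of subsets of $Y$. The best resulting DAG can be found in time $4^{|Y|}$ times a polynomial.*

*Proof.* We give each option of $i\in Y$ a set of required predecessors. For a new parent set, this is the set itself. For the current one, it consists of the nodes of $Y$ from which $\mathcal G$ has a directed path to $i$ with no inner node in $Y$. Any cycle must meet $Y$. Hence a choice of options is acyclic exactly when some order of $Y$ meets all the requirements. We optimise over these orders by dynamic programming on subsets (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). ∎

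## 3 Pruning against a reference network

Fix constants $A,\Delta\ge1$ and a sufficiently small $\eta<1/14$ that depends only on them. We assume $\ell\ge7$ and $\eta\lambda\ge1$, so that rounding changes each local cost by at most $\eta\varepsilon$.

### 3.1 The certificate

Let $\mathcal R$ be any admissible DAG, called the *reference*, and let $\Gamma$ be its trek graph. In this section, neighbours and degrees refer to the skeleton of $\mathcal R$, while *connected* refers to $\Gamma$. A set is *small* if it is connected and has at most $4\ell$ nodes.

Let $\zeta_i$ be the least-squares residual of $X_i$ on its parents in $\mathcal R$, scaled to unit sample variance. The $\zeta_i$ form a basis of the linear combinations of the variables. Let $Q$ be the covariance that makes this basis orthonormal, which is the maximum likelihood fit of $\mathcal R$.

We write all vectors in this basis. Then $Q$ is represented by the identity and $\hat\Sigma$ by $I+E$, where $E$ has zero diagonal and contains the sample correlations of the residuals. The vector $X_j$ is supported on the ancestors of $j$ in $\mathcal R$.

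**Definition.** Put $\gamma=2(\Delta+1)\varepsilon$. A node $y$ is *good* if $\deg y\le\Delta$ and the following hold for all $S$ with $|S|\le2\Delta$.

- (G1) $\rho_Q(y,x|S)^2\ge\gamma$ for every neighbour $x$ of $y$.
- (G2) Any two parents $x,z$ of $y$ in $\mathcal R$ are non-adjacent, and $\rho_Q(x,z|S)^2\ge\gamma$ whenever $y\in S$.

Set $w_y=0$ for good nodes and $w_y=1+2\deg y$ otherwise, and write $w(Y)=\sum_{y\in Y}w_y$.

Let $t$ be the largest norm of a principal submatrix $E_P$ with $P=\Gamma[Z]\cup\Gamma[Z']$, over small sets $Z,Z'$.

**Definition.** The reference is *certified* if both of the following hold.

- (C1) Every small $Z$ satisfies $|\Gamma^3[Z]|\le A\ell$ and $w(\Gamma^3[Z])\le\ell/24$.
- (C2) We have $\ell t\le1/4$ and $t^2\le\eta\varepsilon$. In addition, $\ell t^2\le\eta\varepsilon$ or $pt\le1/4$.

These conditions can be checked in polynomial time. A connected set $Z$ is determined by one of its nodes and a sequence of decisions on whether to include the lowest-numbered undecided node adjacent to it in $\Gamma$. So at most $p2^{A\ell}$ connected sets have $|\Gamma[Z]|\le A\ell$ (cf. Fomin and Villanger, 2012). We grow the small sets one node at a time and stop at the first violation of (C1). Testing goodness takes $p^{O(\Delta)}$ operations.

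For the rest of Section 3, the reference is certified.

### 3.2 Pruning rules

**Lemma 4.** *Let an admissible family $\{i\}\cup S$ have $k$ connected components. Let $u$ be the unit residual of $X_i$ on $X_S$ under $Q$. Then*

$$\bigl|\log\hat\Sigma_{i|S}-\log Q_{i|S}-u^\top Eu\bigr|\le4kt^2.$$

*Moreover, $u$ and $Q_{i|S}$ depend only on the component containing $i$.*

*Proof.* Different components have disjoint sets of ancestors and so are orthogonal under $Q$. This proves the last claim.

Let $P$ be the union of these sets of ancestors. The matrix $E_P$ splits into $k^2$ submatrices, each of norm at most $t$. Hence $\|E_P\|\le kt\le1/4$. Since $u$ is supported on one of the sets, $|E_Pu|^2\le kt^2$.

Let $v$ range over the span of $X_S$, which is orthogonal to $u$. Then

$$\frac{\hat\Sigma_{i|S}}{Q_{i|S}}=\min_v\,(u+v)^\top(I+E)(u+v)=1+u^\top Eu-r,\qquad 0\le r\le\tfrac43kt^2.$$

The number $x=u^\top Eu-r$ satisfies $|x|\le\frac43t\le\frac13$. The claim follows from $|\log(1+x)-x|\le x^2$. ∎

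If $k\ge2$, deleting the parents outside the component of $i$ lowers the cost by at least $(k-1)\varepsilon-4(k+1)\eta\varepsilon-2\eta\varepsilon>0$. This gives the first rule, and Lemma 2 gives the second.

**Pruning 1 (Disconnected families).** *We prune a DAG if one of its families is not connected.*

**Pruning 2 (Unprofitable blocks).** *We prune $\mathcal G$ if $c(\mathcal G;W)>c(\mathcal R;W)$ for some block $W$ of $\mathcal G$ and $\mathcal R$.*

An admissible DAG that survives both rules is a *candidate*. Every optimal DAG is a candidate, and so is $\mathcal R$.

### 3.3 Candidates differ on small blocks

Let $\mathcal G,\mathcal G'$ be candidates and let $W$ be a block of $\mathcal G,\mathcal G',\mathcal R$. Since $W$ is a union of blocks of $\mathcal G$ and $\mathcal R$, we have $c(\mathcal G;W)\le c(\mathcal R;W)$.

Order the blocks so that all edges between them point forwards, and let $V_0$ be the union of those before $W$. Both $V_0$ and $V_0\cup W$ are closed under taking ancestors in $\mathcal R$. Refine the order to a topological order of $\mathcal G$.

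For $i\in W$, let $\mathbf{Pa}_i$ be its parents in $\mathcal G$, let $\mathbf{Pre}_i$ be its predecessors, and let $\pi_i$ be the number of its neighbours in $\mathbf{Pre}_i$. Define its *loss* by

$$L_i=\log Q_{i|\mathbf{Pa}_i}-\log Q_{i|\mathbf{Pre}_i}\ge0,\qquad L=\sum_{i\in W}L_i.$$

Conditioning on just one further predecessor shows that

$$L_i\ge\rho_Q(i,j|\mathbf{Pa}_i)^2\qquad\text{for all }j\in\mathbf{Pre}_i\setminus\mathbf{Pa}_i.\tag{1}$$

Let $u_i$ and $e_i$ be the unit residuals under $Q$ of $X_i$ on $\mathbf{Pa}_i$ and on $\mathbf{Pre}_i$, respectively. Put $N=\sum_{i\in W}u_i^\top Eu_i$.

By the chain rule, $\sum_{i\in W}\log Q_{i|\mathbf{Pre}_i}=\log\det Q_{V_0\cup W}-\log\det Q_{V_0}$. This is also the sum over $W$ of the log residual variances of $\mathcal R$, which are the same under $Q$ and $\hat\Sigma$. Further, $\sum_{i\in W}\pi_i$ is the number of edges of $\mathcal R$ that end in $W$. Lemma 4 therefore gives

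$$0\ge c(\mathcal G;W)-c(\mathcal R;W)\ge L+N+\varepsilon\sum_{i\in W}(|\mathbf{Pa}_i|-\pi_i)-6\eta\varepsilon|W|.\tag{2}$$

A single term of $N$ can have size $t$, far above $\varepsilon$. The next lemma shows that these terms cancel unless the loss is large.

**Lemma 5.** *Suppose there are $k$ small sets such that the family in $\mathcal G$ of each node of $W$ lies in one of them. Then*

$$|N|\le L/2+\eta\varepsilon\,(16|W|+9A^2k\ell).$$

*Proof.* Let $\mathbf U$ and $\mathbf O$ have columns $u_i$ and $e_i$ for $i\in W$, and put $\mathbf D=\mathbf U-\mathbf O$. The $e_i$ form an orthonormal basis of the span of $\{\zeta_i:i\in W\}$. So $\mathbf O\mathbf O^\top$ is diagonal with entries in $\{0,1\}$. Also $|u_i-e_i|^2=2-2e^{-L_i/2}\le L_i$, so $\|\mathbf D\|_F^2\le L$.

Let $\tilde E$ agree with $E$ on $\Gamma[Z]\times\Gamma[Z]$ for each of the $k$ small sets $Z$, and vanish elsewhere. Its diagonal is zero, and $f=\|\tilde E\|_F$ satisfies $f^2\le kA\ell t^2$. Each $u_i$ is supported on one of the sets $\Gamma[Z]$, so $N=\operatorname{tr}(\tilde E\mathbf U\mathbf U^\top)$.

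If $pt\le1/4$, then $\|\tilde E\|\le1/4$. Since $\operatorname{tr}(\tilde E\mathbf O\mathbf O^\top)=0$, we get

$$|N|\le2f\sqrt L+L/4\le L/2+4f^2,$$

which suffices.

Otherwise $\ell t^2\le\eta\varepsilon$. Call a row of $\mathbf U$ heavy if its norm exceeds $2$. Obtain $\mathbf U_0,\mathbf O_0,\mathbf D_0$ by setting these rows to zero in all three matrices. Rows of $\mathbf O$ have norm at most $1$, so a heavy row of $\mathbf U$ has at most twice the norm of that row of $\mathbf D$. Hence $\|\mathbf U-\mathbf U_0\|_F\le2\sqrt L$. Replacing $\mathbf U$ by $\mathbf U_0$ changes each term of $N$ by at most $2t$ times the norm of the change in its column. In total it changes $N$ by at most $4t\sqrt{|W|L}$.

Each column of $\mathbf U_0$ has at most $A\ell$ non-zero entries, and each row has norm at most $2$. Cauchy–Schwarz gives $\|\mathbf U_0\|^2\le4A\ell$. As $\mathbf O_0\mathbf O_0^\top$ is diagonal,

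$$|\operatorname{tr}(\tilde E\mathbf U_0\mathbf U_0^\top)|=\bigl|\operatorname{tr}\bigl(\tilde E(\mathbf U_0\mathbf D_0^\top+\mathbf D_0\mathbf O_0^\top)\bigr)\bigr|\le3f\sqrt{A\ell L}.$$

Thus $|N|\le L/2+16t^2|W|+9A\ell f^2$, and the claim follows. ∎

We now count the mistakes of $\mathcal G$. A node $i\in W$ is *unmarked* if it is good, its parents are exactly its earlier neighbours, and $L_i<\gamma$. Otherwise it is *marked*. A parent that is not a neighbour is *extra*. Set $m_i=0$ for unmarked nodes, and otherwise let $m_i$ be one plus the number of extra parents.

**Lemma 6.** *For every $i\in W$ we have $m_i\le L_i/\varepsilon+2(|\mathbf{Pa}_i|-\pi_i)+w_i$.*

*Proof.* This is clear for unmarked nodes. If $i$ is not good, it follows from $\pi_i\le\deg i$.

Let $i$ be good and marked, so that $\pi_i\le\Delta$. If $|\mathbf{Pa}_i|>2\Delta$ or $L_i\ge\gamma$, the right side is at least $1+|\mathbf{Pa}_i|$. Otherwise (1) and (G1) show that every earlier neighbour is a parent. Then $|\mathbf{Pa}_i|-\pi_i$ is the number of extra parents, and it is positive because $i$ is marked. ∎

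Combining Lemmas 5 and 6 with (2) gives

$$m(W)\le w(W)+\eta\,(44|W|+18A^2k\ell).\tag{3}$$

The same bound holds for the counts $m_i'$ defined from $\mathcal G'$. Mistakes are thus limited by the supply of nodes that are not good. On the other hand, a large block needs many mistakes to be strongly connected.

**Theorem 7.** *There is a small set $Z$ such that $\Gamma^3[Z]$ contains $W$ and all parents of its nodes in $\mathcal G$ and $\mathcal G'$.*

*Proof.* Put $\mu=1+m(W)+m'(W)$. Let $M$ contain one arbitrary node of $W$ and all nodes of $W$ marked for either DAG. An edge of the union that enters a node of $W\setminus M$ joins two neighbours.

Consider a directed path $x\to y\to z$ of the union within $W\setminus M$. We claim that it is not a collider $x\to y\leftarrow z$ of $\mathcal R$. If it were, the edge $y\to z$ would belong to one of the candidates, say $\mathcal G$. Let $i$ be the later of $x,z$ in the order of $\mathcal G$, and let $j$ be the other. Both $y$ and $j$ precede $i$. Since $i$ is unmarked, $\mathbf{Pa}_i$ has at most $\Delta$ nodes and contains $y$. By (G2) at $y$, it does not contain $j$, and (1) gives $L_i\ge\gamma$. This is a contradiction.

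Every node of $W$ is reached by a shortest directed path from $M$ inside $W$. After its first edge, this is a path of $\mathcal R$ without colliders. Therefore $W\subseteq\Gamma^2[M]$.

Let $Y$ consist of $W$ and its parents in both candidates. It is connected by Pruning 1. Let $M^+\subseteq Y$ consist of $M$ and all extra parents. Then $|M^+|\le\mu$ and $Y\subseteq\Gamma^3[M^+]$. Hence $M^+$ becomes connected when we join its nodes at distance at most $7$ in $\Gamma$. Filling in the paths of a spanning tree gives a connected set $Z\supseteq M^+$ with $|Z|\le7\mu$ and $Y\subseteq\Gamma^3[Z]$. It remains to exclude $7\mu>4\ell$.

In that case, cut a tour around a spanning tree of $Z$ into stretches of $4\ell$ entries. This covers $Z$ by at most $14\mu/(4\ell)+1\le6\mu/\ell$ small sets. By (C1),

$$|Y|\le6A\mu,\qquad w(W)\le\mu/4.$$

The families of $W$ in $\mathcal G$ then have total size at most $(\Delta+1)|W|+w(W)+\mu=O(\mu)$. Here and below, the constants depend only on $A$ and $\Delta$.

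Take a tour around a spanning tree of $Y$. At the first visit to each $i\in W$, insert a tour of its family, which has at most $2\ell$ entries. The resulting walk has length $O(\mu)$. Its windows of $4\ell$ entries, started every $2\ell$ entries, are small sets, and every family lies in one of them. So (3) applies with $k\ell=O(\mu)$, and likewise for $\mathcal G'$. Adding the two bounds gives

$$\mu\le1+\mu/2+O(\eta\mu).$$

For small enough $\eta$ this forces $\mu\le4$, contradicting $7\mu>4\ell\ge28$. ∎

### 3.4 Divide-and-conquer

**Block search algorithm.** Start with $\mathcal G=\mathcal R$.

1. For each small $Z$, apply Lemma 3 to $\mathcal G$ with $Y=\Gamma^3[Z]$, allowing all admissible connected families inside $Y$.
2. If no result improves on $\mathcal G$, return $\mathcal G$. Otherwise replace $\mathcal G$ by the best result.
3. On every block of $\mathcal G$ and $\mathcal R$ where $\mathcal R$ is cheaper, restore the parents from $\mathcal R$. Go to step 1.

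**Theorem 8.** *Given a certified reference, block search returns an optimal admissible DAG in polynomial time.*

*Proof.* Step 3 does not raise the cost. It splits each restored block into singletons and leaves the other blocks unchanged. Thus $\mathcal G$ is a candidate at the start of every round.

Let $\mathcal G'$ be optimal. The gap between the costs of $\mathcal G$ and $\mathcal G'$ is a sum over at most $p$ blocks of $\mathcal G,\mathcal G',\mathcal R$. Copying $\mathcal G'$ on the best block removes at least a fraction $1/p$ of the gap. By Lemma 2 and Theorem 7, step 1 considers this change.

So the algorithm stops only at an optimum, and the gap shrinks by a factor $1-1/p$ in each round. With $b$-bit scores there are $O(p(b+\log p))$ rounds. Each takes time $8^{A\ell}$ times a polynomial, and $8^{A\ell}=p^{O(A)}$. ∎

## 4 Polynomial causal discovery at every density

We now find a certified reference under the assumptions of Theorem 1. We write $x\lesssim y$ for $x\le\ell^{O(1)}y$. Implied constants may depend on $d$ but not on $C$, which is chosen last.

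### 4.1 Random networks

Let $T$ be the trek graph of $\mathcal G^*$, and put $r=2\Delta+7$. A node $i$ is *cyclic* if the skeleton of $\mathcal G^*$ induced on $T^r[i]$ contains a cycle. An edge is *weak* if $|\beta|<1/\ell$. A node is *irregular* if it is cyclic, has degree above $\Delta$, or lies on a weak edge. Set $w_i^*=1+2\deg_{\mathcal G^*}i$ for irregular nodes and $w_i^*=0$ otherwise.

**Lemma 9.** *There is $A_0=A_0(d)\ge1$ such that for every $\theta>0$ there is $\Delta$ for which, with high probability:*

*(a) If $Z$ is connected in $T$, then $T[Z]$ is connected in the skeleton and $|T[Z]|\le A_0(|Z|+\ell)$.*

*(b) If $Y$ is connected in the skeleton, then $w^*(Y)\le\theta(|Y|+\ell)$.*

*(c) No set $T^r[i]$ contains more than one cycle.*

*(d) If $i$ is cyclic, $x\in T^3[i]$, $|S|\le2$, and $x,z$ are d-connected given $S$, then $|\rho_\Sigma(x,z|S)|\ge1/\ell$.*

The proof is in Section S.1. We take $A=135A_0^3$ and $\theta=1/(24(A+1))$, which fixes $\Delta$ and then $\eta$. From now on we assume (a)–(d).

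By (b), all degrees are below $\ell$. Writing $B$ for the weight matrix, this gives $\|\Sigma^{-1}\|\le\|I-B\|^2\le\ell^2$. By (c), at most two directed paths join any pair of nodes, so $\Sigma_{ii}\le4|T[i]|\lesssim1$.

**Lemma 10.** *Let $|S|\le2\Delta$.*

*(a) If $xy$ is an edge of weight $\beta$ and one of its ends is not cyclic, then $|\rho_\Sigma(x,y|S)|\gtrsim|\beta|$.*

*(b) Let $x-y-z$ be a path with weights $\beta,\beta'$, one of whose nodes is not cyclic. Suppose that $y\in S$ exactly when $y$ is a collider on it. Then $|\rho_\Sigma(x,z|S)|\gtrsim|\beta\beta'|$.*

*Proof.* Consider the ancestors of $S$ and of the named nodes. Only their skeleton component containing the named nodes matters, since the other components are independent of it. This component lies within distance $2\Delta+3$ in $T$ of each named node, so it is a tree.

For (a), say $x\to y$. Removing the factor of $y$ from the joint density separates the branches at the members of its family. Integrate out the branches, holding $X_S$ fixed. The conditional density of $(X_x,X_y)$ is then a product of two one-variable functions and

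$$\exp\bigl(-(X_y-\beta X_x-\text{const})^2/2v\bigr),\qquad1\le v\le\Sigma_{yy}.$$

Its precision matrix has an off-diagonal entry of size $|\beta|/v$ and diagonal entries at most $\|\Sigma^{-1}\|$. This proves (a).

For a collider, the same computation with $X_y$ fixed gives an off-diagonal entry of size $|\beta\beta'|/v$. For a non-collider, $x$ and $z$ are independent given $S\cup\{y\}$. Hence $\rho_\Sigma(x,z|S)=\rho_\Sigma(x,y|S)\rho_\Sigma(y,z|S)$, and (a) applies. ∎

### 4.2 Building the reference

The construction combines low-order tests (Sondhi and Shojaie, 2019), conservative orientation (Ramsey et al., 2006) and sink removal (Dor and Tarsi, 1992). Put $\tau=\ell/\sqrt n$. All conditioning sets here have at most two nodes.

1. Join $x$ and $z$ if $|\rho_{\hat\Sigma}(x,z|S)|\ge\tau$ for all $S$.
2. Consider each path $x-y-z$ whose ends are not joined. Declare it a collider if $|\rho_{\hat\Sigma}(x,z|S)|\ge\tau$ for all $S$ containing $y$. Declare it a non-collider if this holds for all $S$ not containing $y$.
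3. Remove the nodes one at a time. An end of a declared collider may not be removed while its centre remains. The centre of a declared non-collider may not be removed while both ends remain.
4. Direct each edge towards the end that was removed first. The result is $\mathcal R$.

An *error* is either an edge of $\mathcal G^*$ missing from the skeleton of $\mathcal R$, or a two-edge path of $\mathcal R$ that lies in no triangle of $\mathcal G^*$ and is a collider in exactly one of the two DAGs.

**Lemma 11.** *With high probability the construction finishes, the skeleton of $\mathcal R$ is contained in that of $\mathcal G^*$, and:*

*(a) the product of the absolute weights along any error is $\lesssim n^{-1/2}$;*

*(b) $\max_{j,k}|E_{jk}|\lesssim n^{-1/2}$;*

*(c) in case (ii) of Theorem 1, $t=O(\sqrt{\ell/n})$.*

The proof is in Section S.2.

### 4.3 Proof of Theorem 1

The algorithm builds $\mathcal R$ and checks that it is admissible, that $\ell\ge7$ and $\eta\lambda\ge1$, and that it is certified. If so, it runs block search. Otherwise it runs exponential-time dynamic programming. By Theorem 8 the output is always optimal.

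Assume the conclusions of Lemmas 9 and 11, with $p$ large. The reference is admissible because all degrees are below $\ell$. We verify the certificate.

*Sizes.* Take a path of $\mathcal R$ without colliders, and let $y$ be a collider of $\mathcal G^*$ on it. Either $y$ lies in a triangle, or it is the centre of an error and so lies on a weak edge. In both cases $y$ is irregular. Every edge of $\Gamma$ can therefore be replaced by a path in $T$ whose inner nodes are irregular.

Let $Z$ be connected in $\Gamma$. Form $\bar Z$ by repeatedly adding irregular nodes adjacent to the current set in $T$. Then $\bar Z$ is connected in $T$, and $\Gamma[Z]\subseteq T[\bar Z]$. By Lemma 9,

$$|\bar Z|\le|Z|+w^*(T[\bar Z])\le|Z|+\theta(A_0+1)(|\bar Z|+\ell).$$

Since $\theta(A_0+1)\le1/2$, we get $|\bar Z|+\ell\le2(|Z|+\ell)$, and hence $|T[\bar Z]|+\ell\le3A_0(|Z|+\ell)$. We apply this three times. For small $Z$, it places $\Gamma^3[Z]$ inside a set of at most $A\ell$ nodes that is connected in the skeleton of $\mathcal G^*$. Lemma 9(b) then gives $w^*(\Gamma^3[Z])\le\ell/24$.

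*Good nodes.* To finish (C1), it suffices to show that every node $y$ that is not irregular is good, since then $w\le w^*$.

Such a node has degree at most $\Delta$, lies in no triangle, and is not the centre of an error. So any two of its parents in $\mathcal R$ are non-adjacent and are also its parents in $\mathcal G^*$. By Lemma 10, the partial correlations in (G1) and (G2), computed under $\Sigma$, have size $\gtrsim1$.

Each involves at most $2\Delta+2$ nodes, which have $O(\ell)$ ancestors in $\mathcal R$. On these nodes, $Q$ and $\hat\Sigma$ agree within a factor $1\pm\ell^{O(1)}n^{-1/2}$ by Lemma 11(b). With high probability so do $\hat\Sigma$ and $\Sigma$, by (4) in Section S.2. For large $C$, the squared partial correlations under $Q$ are therefore still $\gtrsim1$. They exceed $\gamma\le4(\Delta+1)(\log p)^{-C}$.

*Residual correlations.* Lemma 11(b) and (C1) give $t\lesssim n^{-1/2}$, so $\ell t\le1/4$. In case (i), $\ell t^2\le\ell^{O(1)}/n\le\eta\varepsilon$ for large $C$. In case (ii), Lemma 11(c) gives $t^2=O(\ell/n)\le\eta\varepsilon$ for large $C$, and also $pt\le1/4$. This proves (C2), and the running time follows from Theorem 8. ∎

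## 5 Discussion

Rios et al. (2025) obtained tractability from logarithmic components of the network. Theorem 7 shows that it is enough to have logarithmic components of *disagreement* between competitive networks, and these persist at every constant density. In the regimes of Theorem 1, the giant component therefore brings no transition in the complexity of the problem. A particular algorithm, including theirs, may of course still slow down there.

The result concerns optimisation and does not rely on recovering the generating network. For example, take weights uniform on $[-1,1]$ and polylogarithmic $n$. Of order $p\sqrt\varepsilon$ isolated edges then have $|\beta|\le\sqrt\varepsilon/2$ and gain less than their penalty, so the optimum omits them. The certificate tolerates such places as long as they are sparse along connected sets. Confining the difficult places to logarithmic clusters is in the spirit of Beck (1991).

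The theorem is asymptotic. Its exponent grows quickly with $d$, and we make no claim of practical speed. It does not cover the BGe score at the fixed sample size simulated by Rios et al., nor discrete data. It also leaves open whether a penalty of order $\log p$ suffices with polylogarithmically many samples. Theorem 8, however, assumes nothing about how the data arose, so it applies to any data set for which a certified reference can be found.

## S Supplementary Material

### S.1 Proof of Lemma 9

In this section, "connected" refers to the skeleton of $\mathcal G^*$ unless stated otherwise.

**Descendants of one node.** Their number $D$ was studied by Pittel and Tungol (2001), and we need only an exponential moment. Reveal the later nodes in order. If $s$ descendants have been found, the next node joins them with probability at most $sq$. So the expectation of $s(s+1)\cdots(s+k-1)$ grows by a factor of at most $1+kq$ per step. Hence $\mathbb ED^k\le k!\,e^{kd}$, and

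$$\mathbb Ee^{\alpha D}\le2,\qquad\alpha=e^{-d}/2.$$

The same holds for ancestors, and when some nodes or edges are excluded.

**Part (a).** We show that, for a constant $A_1$, every connected set that consists of the descendants of $k$ nodes has size at most $A_1(k+\ell)$.

We may assume that no generator $x_1,\dots,x_k$ descends from another. Reveal successively the sets $Y_j$ of descendants of $x_j$ outside $Y_1,\dots,Y_{j-1}$. They have total size $m$ with probability at most $2^ke^{-\alpha m}$.

An edge between two parts must point from the later part into the earlier one, and these pairs have not been examined. By the generalised Cayley formula, there are $m^{k-2}\prod_j|Y_j|\le m^k(m/k)^k$ ways to connect the parts with $k-1$ edges. The expected number of connected sets with parameters $m,k$ is thus at most

$$\binom pk\,2^ke^{-\alpha m}\,m^k(m/k)^k\,q^{k-1}\le\frac pd\Bigl(\frac{4ed\,m^2}{k^2}\Bigr)^ke^{-\alpha m}.$$

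For $m>A_1(k+\ell)$ and large $A_1$, this is at most $(p/d)e^{-\alpha m/2}$. Its sum over $k$ and $m$ tends to zero. The same bound holds for ancestors by symmetry.

If $Z$ is connected in $T$, then its ancestors form a connected set, and so do their descendants. Applying the bound twice proves (a).

**Parts (c) and (d).** Explore $T^r[i]$ in $2r$ stages, alternately adding all ancestors and all descendants. Examine one pair at a time, always with exactly one end already found. The discovered edges form a spanning tree, and the unexamined pairs remain independent.

By the bound on $D$ and Minkowski's inequality, each stage multiplies the fourth moment of the size by at most a constant. So $s=|T^r[i]|$ satisfies $\mathbb Es^4=O(1)$. The probability of two further edges inside the set is at most $q^2\mathbb Es^4=O(p^{-2})$. A union bound proves (c).

Let $\mathcal C$ be the union of the sets $T^r[i]$ over cyclic $i$. Then

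$$\mathbb E|\mathcal C|\le pq\,\mathbb Es^3=O(1).$$

A partial correlation in (d) depends only on a subnetwork within $T^4[x]\subseteq\mathcal C$. When $|\mathcal C|\le K$, there are boundedly many distinct such correlations, taken from a finite list of functions of the weights. For d-connected nodes the numerator is a non-zero polynomial (Spirtes et al., 2000). It is almost surely non-zero because $\nu$ is atomless. Letting first $p$ and then $K$ tend to infinity proves (d).

**Part (b).** It suffices to treat each of the three kinds of irregular node with an arbitrarily small $\theta$. Cyclic nodes have total weight at most $|\mathcal C|(1+2|\mathcal C|)$, which is below $\theta\ell$ with high probability.

For high degrees we take a union bound over subtrees. The expected number of subtrees on $m$ nodes is at most $(p/d)(2ed)^m$. Condition on the presence of a uniformly random tree on a given set of $m$ nodes, and fix $k$ of these nodes.

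By the Prüfer correspondence, their total degree is dominated by $k+N_1+2N_2$. Here $N_1$ and $N_2$ are independent binomial variables with means at most $k$ and $dk$. The moment generating function of the total degree at $x>0$ is therefore at most $\exp(k(x+e^x+de^{2x}))$.

Choose $x$ with $x\theta/2\ge2+|\log(4ed)|$, and then $\Delta$ with $x\Delta/2\ge x+e^x+de^{2x}$. Suppose the $k$ nodes all have degree above $\Delta$ and their total degree exceeds $\theta(m+\ell)$. Then it also exceeds $\theta(m+\ell)/2+\Delta k/2$. By Markov's inequality, the expected number of such pairs of a subtree and a subset is at most

$$(p/d)(2ed)^m\,2^m\,e^{-x\theta(m+\ell)/2}\le e^{-2m}/(dp).$$

This sums to $o(1)$. As $1+2\deg\le3\deg$, it bounds the weight of the high-degree nodes.

Finally, given a subtree, the number of weak edges meeting it is a sum of independent indicators with mean $m\cdot o(1)$. For fixed $x$ and large $p$, its moment generating function is at most $2^m$. The same calculation bounds this number by $\theta'(m+\ell)$, for any fixed $\theta'>0$. Each weak edge contributes at most $2(1+2\Delta)$ to the weight of the nodes of degree at most $\Delta$. Taking $\theta'$ small completes the proof. ∎

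### S.2 Proof of Lemma 11

We use the standard Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). For a fixed set $P$ and $x>0$ with $|P|+x\le n$, with probability at least $1-2e^{-x}$,

$$(1-\delta)\Sigma_P\preceq\hat\Sigma_P\preceq(1+\delta)\Sigma_P,\qquad\delta=O\bigl(\sqrt{(|P|+x)/n}\bigr).\tag{4}$$

Such inequalities pass to Schur complements, so partial correlations within $P$ differ by $O(\delta)$. We apply (4) with $x=O(\ell)$ to all sets of at most $2\Delta+2$ nodes. Then all entries of $\hat\Sigma-\Sigma$ are $\lesssim n^{-1/2}$, and every test in the construction has error $O(\sqrt{\ell/n})=o(\tau)$.

We also use that DAGs with the same skeleton and v-structures have the same d-separations (Verma and Pearl, 1990).

**The construction and part (a).** Let $x,z$ be non-adjacent in $\mathcal G^*$, with $z$ not a descendant of $x$. By Lemma 9(c), at most two paths join them within their set of ancestors. Let $S$ contain the parents of $x$ by which these paths leave $x$, so that $|S|\le2$.

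Any path that is open given $S$ stays within these ancestors. If it leaves $x$ by a parent, it is blocked there. If it leaves by a child, its first collider descends from $x$ and has no descendant in $S$. Thus $S$ separates $x$ from $z$, and step 1 adds no false edge.

By Lemma 9(d), all edges of triangles are found. So the ends of a path $x-y-z$ in step 2 are non-adjacent in $\mathcal G^*$. Their separating set contains $y$ exactly when $y$ is a non-collider, so no false declaration is made. Step 3 can then always remove the remaining node that is last in the order of $\mathcal G^*$, and the construction finishes. The resulting DAG respects all declarations.

By Lemma 9(d), no error lies within $T^3[i]$ for a cyclic node $i$. Lemma 10 therefore applies to every error. An error needs a test with true partial correlation below $2\tau$, so the product of its absolute weights is $\lesssim\tau$. This proves (a).

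**Part (b).** Let $\mathbf{Pa}_i$ now denote the parents in $\mathcal R$. We claim that there are coefficients $|v_a|\lesssim1$ such that

$$\Bigl|\Sigma_{ij}-\sum_{a\in\mathbf{Pa}_i}v_a\Sigma_{aj}\Bigr|\lesssim n^{-1/2}\quad\text{for all non-descendants $j$ of $i$ in }\mathcal R.\tag{5}$$

All terms vanish unless $j\in T^2[i]$, so assume this.

If $i$ is cyclic, take the population regression coefficients, for which (5) is trivial when $j\in\mathbf{Pa}_i$. For other $j$, the ancestors in $\mathcal G^*$ of $\{i,j\}\cup\mathbf{Pa}_i$ lie in $T^3[i]$. On this ancestral set, the two induced DAGs have the same skeleton and v-structures. So $\mathbf{Pa}_i$ separates $i$ from $j$ in $\mathcal G^*$, and the left side of (5) is zero.

If $i$ is not cyclic, then $T^r[i]$ induces a tree. For $x,z\in T^2[i]$, the correlation $\rho_{xz}$ is the product of the edge correlations along their path if that path has no collider, and is zero otherwise. Each edge correlation has size $\lesssim|\beta|$.

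Let $\tilde\rho_{xz}$ be the same product if the path belongs to $\mathcal R$ and has no collider there, and zero otherwise. The two quantities differ only when the path contains an error. By part (a), $|\rho_{xz}-\tilde\rho_{xz}|\lesssim n^{-1/2}$. Moreover,

$$\tilde\rho_{ij}=\sum_{a\in\mathbf{Pa}_i}\rho_{ia}\tilde\rho_{aj}.$$

Indeed, if the path from $i$ to $j$ starts with a parent, that parent gives the left side, and all other parents meet a collider at $i$. Otherwise every term is zero, because $j$ is not a descendant of $i$. This proves (5) with $v_a=\Sigma_{ia}/\Sigma_{aa}$.

Bound (5) remains true with $\hat\Sigma$ in place of $\Sigma$. On each family, $\hat\Sigma$ has eigenvalues $\gtrsim1$. So the cases $j\in\mathbf{Pa}_i$ show that the least-squares coefficients differ from the $v_a$ by $\lesssim n^{-1/2}$. Hence $\zeta_i$ has sample covariance $\lesssim n^{-1/2}$ with every variable earlier in a topological order of $\mathcal R$. Each earlier $\zeta_j$ is a combination of at most $\ell$ such variables, with coefficients $\lesssim1$. This proves (b).

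**Part (c).** Since $\nu$ has a bounded density, with high probability all weights exceed $p^{-2}$ in absolute value. As $n\ge p^9$, part (a) excludes all errors. Thus $\mathcal R$ and $\mathcal G^*$ are Markov equivalent. It follows that $\Gamma=T$, and that $Q$ is also the maximum likelihood fit of $\mathcal G^*$.

For $P=T[Z]\cup T[Z']$ with $Z,Z'$ small, let $P'$ be the set of ancestors of $T[P]$ in $\mathcal G^*$. Each $\zeta_j$ with $j\in P$ is a combination of the variables in $P'$. By Lemma 9 and the count in Section 3.1, there are polynomially many sets $P'$, each with $O(\ell)$ nodes and edges. They are determined by $\mathcal G^*$, on which we condition.

Put $\delta=\sqrt{\ell/n}$. By (4), the sample covariance of $(\xi_i)_{i\in P'}$ is within $O(\delta)$ of the identity in operator norm, simultaneously for all $P'$.

As a vector in $\mathbb R^n$, the least-squares residual of $X_i$ on its true parents is $\xi_i$ minus its projection onto those parents. Given the earlier nodes, the squared length of this projection is chi-squared with one degree of freedom per parent. The sum over $P'$ is therefore chi-squared with $O(\ell)$ degrees of freedom. With high probability it is $O(\ell)$ for all $P'$.

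After scaling by $n^{-1/2}$, the matrices of residuals and of noise thus differ by $O(\delta)$ in Frobenius norm. So the sample correlation matrix of these residuals is within $O(\delta)$ of the identity. The normalised residuals form a $Q$-orthonormal basis of the span of the variables in $P'$. Hence $\hat\Sigma$ and $Q$ agree on that span within a factor $1\pm O(\delta)$, and $\|E_P\|=O(\delta)$. ∎
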